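# Limits of Terminal Ellipsoid Reshaping for the Fast Alternating Minimization Algorithm in Linear Model Predictive Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Pu, Zeilinger and Jones precondition the fast alternating minimization algorithm (FAMA) for model predictive control (MPC) by reshaping the terminal ellipsoid while keeping it invariant. This paper determines how much such reshaping can achieve. We minimize the condition number of the terminal constraint over all centered invariant ellipsoids and all terminal feedback gains, for a controllable plant with $n$ states and a horizon $N\ge n$. For single-input plants the minimum is given in closed form. For a chain of $n$ integrators it equals $\varphi(n/N)^{2n}$ up to polynomial factors in $n$, where the explicit function $\varphi$ increases from $3+2\sqrt2$ to $8$. Up to such factors, this is the worst case among all plants with spectrum in the closed unit disc, with any number of inputs.

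Consequently, when the terminal ellipsoid is the only constraint, cold-started FAMA with its original step-size rule needs $\Omega(\varphi^n/n)$ iterations to halve the error on the integrator chain, for every invariant ellipsoid and every quadratic cost. In the same setting, with the Riccati terminal cost and the reciprocal of the dual Lipschitz constant as step-size, every controllable plant has an invariant ellipsoid for which $O(n^2\varphi^n)$ iterations suffice. The base $\varphi$ is optimal in this case too.

## I. Introduction

First-order solvers make model predictive control (MPC) possible on small processors, but their iteration counts depend strongly on conditioning. It is therefore useful to know how much of the ill-conditioning can be removed off-line.

Metric selection for dual methods is studied in [4], and horizon-independent preconditioners for the primal Hessian in [9]. In [16], the terminal cost is adjusted to improve conditioning. Ellipsoidal terminal constraints need special treatment, because their projection has a closed form only in coordinates in which the ellipsoid is a ball, see e.g. [6]. The shape of the ellipsoid then fixes the scaling of the corresponding multipliers.

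Pu, Zeilinger and Jones [11, Section VII] responded by making the shape a design variable of the fast alternating minimization algorithm (FAMA). They choose it by semidefinite programming, subject to invariance under a given feedback gain. They prove that the norm of the constraint matrix does not increase, and observe faster convergence on a quadrotor. The attainable conditioning is not quantified there, and we know of no later result that quantifies it.

In this paper, we show that conditioning and invariance conflict, and we compute the size of the conflict. The perfectly conditioned shape is given by a reachability Gramian, which describes states moving away from the origin. For a double integrator, for instance, it correlates position and velocity positively, and no invariant ellipsoid does so. The contributions, all for controllable plants and horizons $N\ge n$, are the following.

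- **Closed form:** For single-input plants, the best condition number over all invariant ellipsoids and gains is the largest eigenvalue of an explicit $n\times n$ matrix (Theorem 3.2).
- **Lower bound:** For $n$ integrators this number is $\Omega(n^{-2}\varphi(n/N)^{2n})$, where $\varphi\ge3+2\sqrt2$ (Theorem 4.1). No choice of horizon removes the exponential growth.
- **Matching construction:** Every plant with spectrum in the closed unit disc has an invariant ellipsoid with condition number $O(n^4\varphi(n/N)^{2n})$ (Theorem 4.5).
- **Iteration counts:** For MPC with only a terminal constraint, the Riccati terminal cost and the reciprocal of the dual Lipschitz constant as step-size, optimally reshaped FAMA needs $\varphi(n/N)^n$ iterations to halve the error in the worst case, up to polynomial factors in $n$. Under the step-size rule of [11], the lower bound holds for every quadratic cost (Theorem 5.2).
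- **Role of the gain:** If the terminal gain is fixed to the LQR gain, no bound in terms of $n$ and $N$ exists, even for two states (Proposition 5.3).

Several earlier ideas are related to these results. Kleinman [5] obtains Lyapunov functions from time-reversed Gramians, and the peaking phenomenon [14] is another limitation of integrator chains. Olshevsky [10] uses logarithmic potentials to bound Gramian eigenvalues in fixed coordinates, whereas the quantity studied here is coordinate-free. For integrators our formula becomes an extrapolation constant. Zhang [17] bounds such constants for sparse Fourier sums, with an exponent that is sharp up to a constant factor. The proofs below use the energy-delay property of minimum-phase filters [12], ideas from extremal problems for polynomials with prescribed zeros [7], [15], and the standard discretization of logarithmic potentials [13].

## II. Preliminaries

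### A. Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, and $|x|_H^2=x^*Hx$. For $X,W\succ0$, let
$$\operatorname{cond}(X,W)=\frac{\lambda_{\max}(X^{-1}W)}{\lambda_{\min}(X^{-1}W)}.$$

For a scalar or vector power series $f=\sum_jf_jz^j$, let $\|f\|_N^2=\sum_{j<N}|f_j|^2$. If $\Phi$ is a bounded analytic matrix function on the unit disc, then
$$\|\Phi f\|_N\le \sup_{|z|<1}\|\Phi(z)\|\;\|f\|_N. \tag{1}$$
To see this, truncate $f$ after $N$ terms, which does not change the left side, and apply Parseval's identity.

The growth rates are expressed through
$$g(s)=\operatorname{arcosh}\frac{3}{\sqrt{1-s^2}},\qquad \varphi(s)=\exp\Big(\frac1s\int_0^sg(\sigma)\,d\sigma\Big). \tag{2}$$
The function $\varphi$ is continuous and increasing on $[0,1]$, with $\varphi(0)=3+2\sqrt2$. The proof of Lemma 4.3 shows that $\varphi(1)=8$. The symbols $c_1,c_2,c_3$ denote positive absolute constants.

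### B. FAMA for MPC with a terminal ellipsoid

The following assumption holds throughout.

*Assumption 2.1:* The real plant $x_{t+1}=Ax_t+Bu_t$ has $n$ states and is controllable. The horizon satisfies $N\ge n$.

*Problem 2.2:* Given $Q,P\succeq0$, $R,X\succ0$ and $x_0=\bar x$, solve
$$\min_{\mathbf u}\ \frac12\sum_{t=0}^{N-1}\big(|x_t|_Q^2+|u_t|_R^2\big)+\frac12|x_N|_P^2\qquad\text{s.t.}\quad x_N^TX^{-1}x_N\le1 .$$

Eliminating the states gives the cost $\frac12\mathbf u^TH\mathbf u+h^T\mathbf u$, up to a constant, and $x_N=S\mathbf u+A^N\bar x$ with $S=[A^{N-1}B,\dots,B]$. As in the first splitting of [11], the constraint is written as
$$C\mathbf u-c:=(X^{-1/2}x_N,\,1)\in\mathbb K:=\{(v,t):|v|\le t\}.$$
Polytopic constraints, which are treated in Remark 5.4, append rows to $C$ and half-lines to $\mathbb K$. Let $\mathbf u(\lambda)=H^{-1}(C^T\lambda-h)$, and denote the solution of Problem 2.2 by $\mathbf u^\star$.

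> **Algorithm 1** Cold-started FAMA
>
> **Require:** $\lambda^{-1}=\lambda^0=0$, $\mathbf u^0=\mathbf u(0)$, step-size $\tau>0$
>
> **for** $k=1,2,\dots$ **do**
>
> 1: $\hat\lambda^k=\lambda^{k-1}+\beta_k(\lambda^{k-1}-\lambda^{k-2})$
>
> 2: $\lambda^k=\mathbf{Pr}_{\mathbb K}\big(\hat\lambda^k-\tau(C\mathbf u(\hat\lambda^k)-c)\big)$
>
> 3: $\mathbf u^k=\mathbf u(\lambda^k)$
>
> **end for**

The upper bounds use the FISTA coefficients $\beta_k$ of [1]. The lower bounds allow arbitrary $\beta_k\in[0,1]$, including adaptive restarts. We consider two step-size conditions:
$$\tau\le\lambda_{\min}(H)/\|C\|^2, \tag{3}$$
$$\tau\le1/\|CH^{-1}C^T\|. \tag{4}$$
The rule in [11] implies (3), and (3) implies (4). The norm in (4) is the Lipschitz constant of the dual gradient.

### C. Invariant ellipsoids

Let $\mathcal X(A,B)$ be the set of $X\succ0$ such that
$$(A+BK)X(A+BK)^T\preceq X \tag{5}$$
for some gain $K$. These are the shapes for which $\{x:x^TX^{-1}x\le1\}$ is invariant under a linear feedback. We call $X$ *contractive* if (5) holds strictly for some $K$. State and input constraints with the origin in their interior can be met by scaling $X$, which changes no condition number. The next lemma is a standard elimination of $K$, see [2].

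*Lemma 2.3:* A matrix $X\succ0$ belongs to $\mathcal X(A,B)$ if and only if
$$|A^Ty|_X\le|y|_X\qquad\text{for all }y\in\ker B^T. \tag{6}$$
The contractive matrices are dense in $\mathcal X(A,B)$.

*Proof:* Inequality (5) clearly implies (6). Conversely, choose coordinates with $X=I$, and let $\Pi$ be the orthogonal projection onto $\ker B^T$. The gain $K=-B^\dagger A$ gives $A+BK=\Pi A$, and (6) says that $\|\Pi A\|\le1$. Likewise, strict inequality in (6) for all $y\neq0$ gives contractivity. A contractive $X_0$ exists by controllability, and $X+\varepsilon X_0$ satisfies (6) strictly for every $\varepsilon>0$. ■

The reachability Gramian is
$$W_N(A,B)=SS^T=\sum_{j<N}A^jBB^T(A^T)^j.$$
The ratio of the extreme non-zero eigenvalues of $C^TC$ equals $\operatorname{cond}(X,W_N(A,B))$. This leads to the following problem.

*Problem 2.4:* Determine
$$\kappa_N(A,B):=\inf_{X\in\mathcal X(A,B)}\operatorname{cond}\big(X,W_N(A,B)\big).$$

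Every ellipsoid produced by the invariance-preserving procedure of [11] is feasible for Problem 2.4.

## III. Optimal Reshaping for Single-Input Plants

In this section $B=b$ is a vector and $W=W_N(A,b)$. We first express invariance in terms of polynomials and then solve Problem 2.4.

### A. Polynomial coordinates

Let $a(z)=\det(I-zA)$, and define vectors $b_j$ by
$$a(z)(I-zA)^{-1}b=\sum_{j=0}^{n-1}b_jz^j.$$
They form a basis by controllability. We identify $y\in\mathbb C^n$ with the polynomial $p_y=\sum_j(y^Tb_j)z^j$, and write $|p_y|_X=|y|_X$. Since $p_y/a=\sum_j(y^TA^jb)z^j$, we have
$$|p|_W=\|p/a\|_N.$$
The condition $y^Tb=0$ means that $p_y(0)=0$, and in that case $p_{A^Ty}=p_y/z$. By Lemma 2.3,
$$X\in\mathcal X(A,b)\iff |q|_X\le|zq|_X\ \text{ whenever }\deg q\le n-2. \tag{7}$$
The Gramian satisfies the opposite inequality, $|q|_W\ge|zq|_W$.

*Lemma 3.1:* Let $X\in\mathcal X(A,b)$, $|\alpha|\le1$ and $\deg q\le n-2$. Replacing $(z-\alpha)q$ by $(1-\bar\alpha z)q$ does not decrease the $W$-norm and does not increase the $X$-norm.

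*Proof:* For any Hermitian form $Y$, expanding both squares gives
$$|(1-\bar\alpha z)q|_Y^2-|(z-\alpha)q|_Y^2=(1-|\alpha|^2)\big(|q|_Y^2-|zq|_Y^2\big).$$
Apply this with $Y=W$ and with $Y=X$. ■

### B. The optimal condition number

Let $\Theta$ be the matrix with $\Theta b_j=b_{n-1-j}$, and let $p^\#(z)=z^{n-1}\overline{p(1/\bar z)}$.

*Theorem 3.2:* For a single-input plant satisfying Assumption 2.1, the infimum in Problem 2.4 is attained, and
$$\kappa_N(A,b)=\lambda_{\max}\big(W^{-1}\Theta W\Theta^T\big)=\max_{p\ne0,\ \deg p<n}\frac{\|p^\#/a\|_N^2}{\|p/a\|_N^2}. \tag{8}$$

*Proof:* The last two expressions agree because $\Theta^T$ reverses the coefficients of $p_y$ and $W$ is real. Denote their value by $\Lambda$. Since $p^{\#\#}=p$, we have $\Lambda\ge1$.

We first prove the lower bound. Every $p\ne0$ of degree less than $n$ is a constant $\gamma$ times $n-1$ factors, each of the form $z-\alpha_i$ or $1-\bar\alpha_iz$ with $|\alpha_i|\le1$. The polynomial $p^\#$ is $\bar\gamma$ times the product of the opposite choices. Put
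$$p_-=\gamma\prod_i(z-\alpha_i),\qquad p_+=\gamma\prod_i(1-\bar\alpha_iz).$$
For $X\in\mathcal X(A,b)$, repeated use of Lemma 3.1 gives
$$|p_-|_W\le|p|_W,\qquad |p^\#|_W\le|p_+|_W,\qquad |p_+|_X\le|p_-|_X.$$
Hence
$$\operatorname{cond}(X,W)\ge\frac{|p_+|_W^2}{|p_+|_X^2}\cdot\frac{|p_-|_X^2}{|p_-|_W^2}\ge\frac{|p_+|_W^2}{|p|_W^2}\ge\frac{|p^\#|_W^2}{|p|_W^2}. \tag{9}$$
Maximizing over $p$ gives $\kappa_N\ge\Lambda$.

For the upper bound, let $\mathcal T$ be the real vector space of Hermitian forms $Y$ with $|zq|_Y^2=|q|_Y^2$ whenever $\deg q\le n-2$. We claim that $\mathcal T$ meets the compact convex set
$$\mathcal I=\{Y:W\preceq Y\preceq\Lambda W\}.$$
This suffices, because the real part of a form in $\mathcal T\cap\mathcal I$ is again in $\mathcal T\cap\mathcal I$, and it is invariant by (7).

Suppose that the claim fails. Then some linear functional vanishes on $\mathcal T$ and is positive on $\mathcal I$. By the spectral theorem, it can be written as
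$$Y\mapsto\sum_i|p_i|_Y^2-\sum_j|q_j|_Y^2,$$
where the polynomials $p_i,q_j$ are mutually $W$-orthogonal. Extend them to a $W$-orthogonal basis, and evaluate the functional at the diagonal form that equals $\Lambda W$ on the $q_j$ and $W$ on the other basis vectors. This gives
$$\sum_i|p_i|_W^2>\Lambda\sum_j|q_j|_W^2. \tag{10}$$

For $|\zeta|=1$, the form $p\mapsto|p(\zeta)|^2$ belongs to $\mathcal T$. Therefore $\sum_i|p_i|^2=\sum_j|q_j|^2$ on the unit circle. By the Fejér–Riesz theorem, this non-zero function equals $|o|^2$ for a polynomial $o$ of degree less than $n$ with no zeros in the open disc.

The column $(p_i/o)_i$ and the row $(q_j^\#/o)_j$ have norm one on the circle, where their singularities are removable. They are therefore analytic contractions in the disc. Moreover, $\sum_jq_j^\#q_j=o\,o^\#$, so
$$o^\#=\sum_j(q_j^\#/o)\,q_j.$$
Applying (1) to the column, then the definition of $\Lambda$, and then (1) to the row, we obtain
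$$\sum_i\|p_i/a\|_N^2\le\|o/a\|_N^2\le\Lambda\|o^\#/a\|_N^2\le\Lambda\sum_j\|q_j/a\|_N^2.$$
This contradicts (10). ■

*Corollary 3.3:* For a controllable single-input plant with eigenvalues $|\gamma_1|\ge\dots\ge|\gamma_n|$,
$$\lim_{N\to\infty}\kappa_N(A,b)^{1/(2N)}=\frac{\max\{1,|\gamma_1|\}}{\max\{1,|\gamma_n|\}}.$$

*Proof:* For the upper bound, fix any $X\in\mathcal X(A,b)$. Gelfand's formula gives $\lambda_{\max}(W_N)\le e^{o(N)}\max\{1,|\gamma_1|\}^{2N}$. The inequalities $W_N\succeq W_n$ and $W_N\succeq A^{N-n}W_n(A^T)^{N-n}$ give $\lambda_{\min}(W_N)\ge e^{-o(N)}\max\{1,|\gamma_n|\}^{2N}$.

For the lower bound we may assume that $|\gamma_1|>1$. Take $p=\prod_{i<n}(1-\gamma_iz)$, so that $|p|_W^2\le N\max\{1,|\gamma_n|\}^{2N}$. By (1), $|p_+|_W$ is at least a constant times $\|p_+/(1-\gamma_1z)\|_N$. The coefficient of $z^{N-1}$ in this series is $p_+(1/\gamma_1)\gamma_1^{N-1}$, and $p_+$ has no zeros in the open disc. Now apply (9). ■

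## IV. The Worst Case over Plants

We now determine how $\kappa_N$ grows with $n$ for plants with spectrum in the closed unit disc. By Corollary 3.3, a horizon-independent bound needs some restriction on the spectrum.

### A. Lower bound for the integrator chain

An *integrator chain* is a controllable single-input plant with $a(z)=(1-z)^n$. This includes the zero-order-hold discretization of $n$ integrators at any sampling time. By (8), all such plants have the same value of $\kappa_N$, which we denote by $\kappa^I_{n,N}$.

*Theorem 4.1:* For all $N\ge n\ge1$,
$$\kappa^I_{n,N}=\max_{f\neq0,\ \deg f<n}\frac{\sum_{j=1}^Nf(-j)^2}{\sum_{j=0}^{N-1}f(j)^2}\ \ge\ c_1n^{-2}\varphi(n/N)^{2n}, \tag{11}$$
where $f$ ranges over real polynomials.

*Proof:* The maximum in (8) is attained at a real polynomial. For $0\le i<n$, the coefficients of $z^i/(1-z)^n$ are the values at $j=0,1,\dots$ of the polynomial $f_i(j)=\binom{j-i+n-1}{n-1}$. These polynomials form a basis and satisfy
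$$f_{n-1-i}(j)=(-1)^{n-1}f_i(-1-j).$$
The equality in (11) therefore follows from (8).

For the inequality we may assume that $n\ge2$. We use the monic orthogonal polynomials $\pi_k$ for counting measure on $\{0,\dots,N-1\}$, written in the centered variable $\xi=x-(N-1)/2$. They are even or odd, and satisfy [3]
$$\pi_{k+1}=\xi\pi_k-d_k^2\pi_{k-1},\qquad d_k^2=\frac{N^2-k^2}{16-4/k^2},\qquad \pi_0=1,\quad\pi_1=\xi.$$
The squared norm of $\pi_k$ is $Nd_1^2\cdots d_k^2$.

Let $j$ be one of the $\lceil N/n\rceil$ largest elements of $\{1,\dots,N\}$. By parity, we may evaluate at $\xi=j+(N-1)/2$ instead of at $x=-j$. Then $\xi\ge\frac{3N}2(1-\frac1n)$. For $1\le k<n$ it follows that
$$\frac{\xi}{2d_k}\ge\frac{3\theta_k}{\sqrt{1-k^2/N^2}},\qquad \theta_k:=\Big(1-\frac1n\Big)\sqrt{1-\frac1{4k^2}}\ \ge\frac{\sqrt3}4 .$$
In particular, $w^2-\xi w+d_k^2$ has real roots $w_k>w_k'>0$. On $[3\sqrt3/4,\infty)$, the derivative of $\operatorname{arcosh}x$ with respect to $\log x$ is at most $2$. Thus
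$$\frac{w_k}{d_k}=\exp\Big(\operatorname{arcosh}\frac{\xi}{2d_k}\Big)\ge\theta_k^2\,e^{g(k/N)}. \tag{12}$$

Put $D_k=\pi_k-w_k'\pi_{k-1}$, so that $D_1=w_1$. The recurrence becomes
$$D_{k+1}=w_kD_k+(w_k'-w_{k+1}')\pi_k.$$
Since $d_k$ decreases with $k$, so does $w_k'$. Induction gives $\pi_k\ge D_k>0$ and $D_{k+1}\ge w_kD_k$. Using $w_1\ge\xi/2\ge w_{n-1}/2$, we conclude that
$$\pi_{n-1}(\xi)\ge\tfrac12w_1\cdots w_{n-1}.$$
Wallis' product gives $\prod_{k<n}\theta_k^2\ge2/(\pi e^2)$. Taking $f=\pi_{n-1}$ and summing over the chosen $j$, we obtain from (12)
$$\kappa^I_{n,N}\ge\frac1{\pi^2e^4n}\exp\Big(2\sum_{k=1}^{n-1}g(k/N)\Big).$$

Finally, $g$ is increasing and $g(x/N)\le\log\big(6/\sqrt{1-x/n}\big)$ for $0\le x<n$. Hence
$$\sum_{k=1}^{n-1}g(k/N)\ge\int_0^{n-1}g(x/N)\,dx\ge n\log\varphi(n/N)-\log(6\sqrt{en}),$$
which proves (11). ■

### B. A matching construction

The construction rests on three lemmas. The first turns a scalar filter into an invariant ellipsoid, and the other two produce a good filter. For a polynomial $G$ without zeros in the open unit disc and for $0<r<1$, let
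$$\Gamma_N(G,r)=r^{-N}\,\frac{\max_{|z|=1}|G(z)|}{\min_{|z|=r}|G(z)|}.$$

*Lemma 4.2:* Let $G$ be a complex polynomial without zeros in the open unit disc, such that
$$G(z)(I-zA)^{-1}B=\sum_{j=0}^{N-1}B_jz^j.$$
Then $X=\operatorname{Re}\sum_jB_jB_j^*$ belongs to $\mathcal X(A,B)$, and $\operatorname{cond}(X,W_N)\le\Gamma_N(G,r)^2$ for every $r\in(0,1)$.

*Proof:* For real $y$, let $f_y=y^T(I-zA)^{-1}B$. Then $|y|_{W_N}=\|f_y\|_N$ and $|y|_X=\|Gf_y\|_N$. By (1),
$$|y|_X\le\max_{|z|=1}|G|\;|y|_{W_N}.$$
Applying (1) to the multiplier $1/G(rz)$ gives
$$|y|_{W_N}\le r^{-N}\|f_y(r\,\cdot)\|_N\le\frac{r^{-N}}{\min_{|z|=r}|G|}\,|y|_X.$$
This proves that $X\succ0$, as well as the bound.

If $B^Ty=0$, then $Gf_{A^Ty}=Gf_y/z$. Both sides are polynomials of degree less than $N$, so $|A^Ty|_X=|y|_X$, and Lemma 2.3 applies. ■

*Lemma 4.3:* Let $0<s\le1$. There exist a probability measure $m$ on the unit circle with $m(\{1\})=s$, and a radius $r\in[\frac12,1)$ with $\frac{1+r}{1-r}\le\frac3s$, such that $U(z)=\int\log|1-\zeta z|\,dm(\zeta)$ satisfies
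$$\sup_{|z|<1}U-\min_{|z|=r}U-\log r=s\log\varphi(s). \tag{13}$$

*Proof:* On the disc, $z/(1-z)^2$ omits $(-\infty,-\frac14]$, and its imaginary part has the sign of $\operatorname{Im}z$. Hence the principal square root
$$\omega(z)=\sqrt{1+\frac{4s^2z}{(1-z)^2}}$$
is analytic with positive real part, and $\operatorname{Im}\omega\ge0$ in the upper half-disc. Since $\omega(0)=1$, Herglotz's theorem gives a probability measure $m$ with
$$\omega(z)=\int\frac{1+\zeta z}{1-\zeta z}\,dm(\zeta),\qquad m(\{1\})=\lim_{x\uparrow1}\frac{1-x}2\,\omega(x)=s.$$

The function $F(z)=\int\log(1-\zeta z)\,dm(\zeta)$ has real part $U$ and satisfies $zF'=(1-\omega)/2$. Thus $U(\bar z)=U(z)$, and
$$\partial_\theta U(\rho e^{i\theta})=\tfrac12\operatorname{Im}\omega(\rho e^{i\theta})\ge0\qquad(0\le\theta\le\pi).$$
On $|z|=\rho$, the minimum of $U$ is therefore at $\rho$ and the maximum at $-\rho$. Also, $U(-\rho)$ increases with $\rho$, because $\omega\le1$ on $(-1,0)$.

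Choose $r$ by $\omega(r)=3$, that is, $s\frac{1+r}{1-r}=\sqrt{8+s^2}$. This radius satisfies the stated bounds. The left side of (13) equals
$$I(s)=\frac12\int_{-1}^r\frac{\omega(x)-1}{x}\,dx-\log r.$$
The partial derivative of this expression with respect to $r$ vanishes, since $\omega(r)=3$. The substitution $w=s\frac{1+x}{1-x}$ gives $\omega^2=1-s^2+w^2$. For $s<1$ we obtain
$$I'(s)=\int_{-1}^r\frac{2s\,dx}{(1-x)^2\omega(x)}=\int_0^{\sqrt{8+s^2}}\frac{dw}{\sqrt{1-s^2+w^2}}=g(s).$$

As $s\to0$, we have $r\to1$, while the integrand in $I(s)$ is uniformly bounded and tends to zero. Hence $I(s)=\int_0^sg$, and this extends to $s=1$ by continuity. At $s=1$ we have $\omega=\frac{1+x}{1-x}$ and $r=\frac12$, so $I(1)=\log8$. ■

*Lemma 4.4:* Let $\gamma_1,\dots,\gamma_n$ lie in the closed unit disc, and let $N\ge n$. There exist points $\zeta_j$ on the unit circle and $r\in[\frac12,1)$ such that
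$$G(z)=\prod_{i=1}^n(1-\gamma_iz)\prod_{j=1}^{N-n}(1-\zeta_jz)$$
satisfies $\Gamma_N(G,r)\le9e\,N^2n^{-1}\varphi(n/N)^n$.

*Proof:* Take $m$, $U$ and $r$ from Lemma 4.3 with $s=n/N$. Then $Nm=n\delta_1+m_0$, where $m_0$ is a positive measure of mass $N-n$.

Let $\nu$ be the average of the harmonic measures of the disc at the points $\gamma_i$, with a point mass used when $|\gamma_i|=1$. For $|z|<1$, the function $\gamma\mapsto\log|1-\gamma z|$ is harmonic on a neighborhood of the closed disc, so
$$\sum_i\log|1-\gamma_iz|=n\int\log|1-\zeta z|\,d\nu(\zeta).$$
Let $m_1$ be the multiplicative convolution of $m_0$ and $\nu$. It has mass $N-n$, and
$$V(z):=\sum_i\log|1-\gamma_iz|+\int\log|1-\zeta z|\,dm_1(\zeta)=N\int U(\zeta z)\,d\nu(\zeta).$$
Thus $V$ is an average of rotations of $NU$. In particular,
$$\sup_{|z|<1}V\le N\sup_{|z|<1}U,\qquad \min_{|z|=r}V\ge N\min_{|z|=r}U. \tag{14}$$

We next replace $m_1$ by unit point masses. Place $\zeta_j$ at the first angle in $[0,2\pi)$ at which the distribution function of $m_1$ reaches $j-\frac12$. The two measures have equal mass, and their distribution functions differ by at most $\frac12$. The total variation of $\theta\mapsto\log|1-e^{i\theta}z|$ is $2\log\frac{1+|z|}{1-|z|}$. Integration by parts therefore gives
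$$\big|\log|G(z)|-V(z)\big|\le\log\frac{1+|z|}{1-|z|}. \tag{15}$$

Since $\deg G\le N$, the maximum principle for $G(z)/z^N$ gives $\max_{|z|=1}|G|\le\rho^{-N}\max_{|z|=\rho}|G|$ for $\rho<1$. Taking $\rho=N/(N+1)$ and using (14) and (15), we find
$$\max_{|z|=1}|G|\le e(2N+1)e^{N\sup U},\qquad \min_{|z|=r}|G|\ge\frac n{3N}\,e^{N\min_{|z|=r}U}.$$
The claim follows from (13). ■

*Theorem 4.5:* Let Assumption 2.1 hold, with any number of inputs, and let all eigenvalues of $A$ lie in the closed unit disc. Then
$$\kappa_N(A,B)\le c_2\,n^4\varphi(n/N)^{2n}.$$

*Proof:* Let $N_0=\lceil n^{3/2}\rceil$. If $N\le2N_0$, apply Lemma 4.4 to the eigenvalues of $A$. By the adjugate formula, $G(z)(I-zA)^{-1}$ is a polynomial of degree less than $N$. Since $N^2/n\le16n^2$, Lemma 4.2 gives the result.

If $N>2N_0$, put $\ell=\lfloor N/N_0\rfloor$ and $N'=\lfloor N/\ell\rfloor\in[N_0,2N_0]$. Lemma 4.4, applied to the eigenvalues of $A^\ell$ with horizon $N'$, gives $\tilde G$ and $\tilde r$. Let $G(z)=\tilde G(z^\ell)$. The identity
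$$(I-zA)^{-1}=(I-z^\ell A^\ell)^{-1}\sum_{j<\ell}z^jA^j$$
shows that $G(z)(I-zA)^{-1}$ is a polynomial of degree less than $\ell N'\le N$. Since $N/\ell<N'+1$ and $\tilde r\ge\frac12$,
$$\Gamma_N(G,\tilde r^{1/\ell})\le2\,\Gamma_{N'}(\tilde G,\tilde r)\le288e\,n^2\varphi(n/N')^n.$$
By (2), $\log\varphi(s)=\log\varphi(0)+O(s^2)$ on $[0,1]$. Because $n(n/N')^2\le1$, the factor $\varphi(n/N')^n$ is at most an absolute constant times $\varphi(0)^n\le\varphi(n/N)^n$. Lemma 4.2 again gives the result. ■

## V. Complexity Bounds for FAMA with Reshaping

This section converts the condition numbers into iteration counts. Let $k_{1/2}$ be the least $k$ such that
$$|\mathbf u^k-\mathbf u^\star|_H<\tfrac12|\mathbf u^0-\mathbf u^\star|_H$$
for every feasible initial state with $\mathbf u^0\ne\mathbf u^\star$. The non-zero block of the dual Hessian $CH^{-1}C^T$ is
$$M=X^{-1/2}SH^{-1}S^TX^{-1/2}.$$
We write $\mu=\lambda_{\min}(M)$.

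### A. Iteration count for a given ellipsoid

*Lemma 5.1:* Apply Algorithm 1 to Problem 2.2 with a step-size satisfying (4).

- With the FISTA coefficients, $k_{1/2}\le6(\tau\mu)^{-1/2}$.
- If $A$ is invertible, then $k_{1/2}>(\tau\mu)^{-1/2}$ for arbitrary $\beta_k\in[0,1]$.

*Proof:* Controllability gives strict feasibility, so an optimal multiplier exists. By complementarity it has the form $\lambda^\star=(w,|w|)$. Hence
$$|\mathbf u^0-\mathbf u^\star|_H^2=w^TMw\ge\mu|\lambda^\star|^2/2.$$
By [1, Theorem 4.4], the dual gap at iteration $k$ is at most $2|\lambda^\star|^2/(\tau(k+1)^2)$. Strong convexity of the Lagrangian bounds this gap below by $\frac12|\mathbf u^k-\mathbf u^\star|_H^2$. Therefore
$$|\mathbf u^k-\mathbf u^\star|_H\le\frac{\sqrt{8/(\tau\mu)}}{k+1}\,|\mathbf u^0-\mathbf u^\star|_H,$$
which proves the first claim.

For the second claim, the unconstrained optimal trajectory satisfies
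$$x_{t+1}=(I+BR^{-1}B^TP_{t+1})^{-1}Ax_t,$$
where the $P_t\succeq0$ are the cost-to-go matrices. Its terminal state is thus an invertible linear function of $\bar x$. Let $Mv=\mu v$ with $|v|=1$, fix $\eta>0$, and choose $\bar x$ so that this terminal state is $(1+\eta)X^{1/2}v$.

Put $\lambda^\star=(\eta/\mu)(-v,1)$. For $\sigma\in[0,1]$ and $\delta=\eta(1-\sigma)$, we have
$$C\mathbf u(\sigma\lambda^\star)-c=\big((1+\delta)v,1\big)=\Big(1+\frac\delta2\Big)(v,1)-\frac\delta2(-v,1).$$
The vector $(-v,1)$ lies in $\mathbb K$, the vector $-(v,1)$ lies in its polar cone, and the two are orthogonal. Step 2 of Algorithm 1 therefore maps $\sigma\lambda^\star$ to
$$\big(\sigma+t(1-\sigma)\big)\lambda^\star,\qquad t=\tau\mu/2.$$
In particular, $\lambda^\star$ is a fixed point, and hence is optimal.

We show by induction, for $k\le(\tau\mu)^{-1/2}$, that $\lambda^k=\sigma_k\lambda^\star$ with
$$0\le\sigma_k-\sigma_{k-1}\le tk,\qquad 0\le\sigma_k\le tk^2\le\tfrac12.$$
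Indeed, the bounds at $k-1$ place the extrapolated coefficient in $[0,tk(k-1)]\subset[0,1]$, and Step 2 adds a number in $[0,t]$. Since $\mathbf u^k-\mathbf u^\star=(1-\sigma_k)(\mathbf u^0-\mathbf u^\star)$, the second claim follows. ■

### B. Iteration count for the best invariant ellipsoid

We say that Problem 2.2 has the *Riccati terminal cost* if $Q\succ0$ and $P$ is the stabilizing solution of the discrete algebraic Riccati equation. Let $K_0$ be the associated LQR gain, and let $R_0=R+B^TPB$.

For $\bar x=0$, completion of squares turns the cost into $\frac12\sum_t|u_t-K_0x_t|_{R_0}^2$. The matrix $SH^{-1}S^T$ is unchanged by an invertible linear change of the decision variables, so
$$SH^{-1}S^T=W_N\big(A+BK_0,\,BR_0^{-1/2}\big). \tag{16}$$
The pair on the right has the same invariant ellipsoids as $(A,B)$.

*Theorem 5.2:* Apply Algorithm 1 to Problem 2.2, with $N\ge n$.

(i) For an integrator chain, every $Q,P\succeq0$ and $R\succ0$, every $X\in\mathcal X(A,b)$ and every step-size satisfying (3),
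$$k_{1/2}>\sqrt{\kappa^I_{n,N}}\ \ge\ \sqrt{c_1}\;n^{-1}\varphi(n/N)^n.$$

(ii) For an integrator chain with $R=1$, $Q=\varepsilon I$ and the Riccati terminal cost, and for all sufficiently small $\varepsilon>0$,
$$k_{1/2}>\tfrac12\sqrt{\kappa^I_{n,N}}$$
for every $X\in\mathcal X(A,b)$ and every step-size satisfying (4).

(iii) For every controllable plant, stable or not, with $Q,R\succ0$ and the Riccati terminal cost, there is a contractive $X$ such that the FISTA coefficients and equality in (4) give
$$k_{1/2}\le c_3\,n^2\varphi(n/N)^n.$$

*Proof:* For (i), note that $\mu\le\lambda_{\min}(X^{-1}W_N)/\lambda_{\min}(H)$ and $\|C\|^2\ge\lambda_{\max}(X^{-1}W_N)$. Condition (3) therefore gives
$$1/(\tau\mu)\ge\operatorname{cond}(X,W_N).$$
Now apply Lemma 5.1 and Theorem 4.1.

Under (4) we have $1/(\tau\mu)\ge\operatorname{cond}(X,SH^{-1}S^T)$, with equality for the largest step-size. Since $A+BK_0$ is stable, (iii) follows from (16), Theorem 4.5, Lemma 2.3 and Lemma 5.1.

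For (ii), let $a_\varepsilon(z)=\det(I-z(A+bK_0))$. The LQR return-difference identity [8] states that
$$(1+b^TPb)\,|a_\varepsilon(z)|^2=|1-z|^{2n}+\varepsilon\Big|\sum_jb_jz^j\Big|^2\qquad(|z|=1).$$
The polynomials $a_\varepsilon$ are thus bounded as $\varepsilon\to0$. Each limit point has degree at most $n$, constant term one, and modulus at most $|1-z|^n$ on the circle. Hence $a_\varepsilon\to(1-z)^n$.

Formula (8) is continuous in $a$, so $\kappa_N(A+bK_0,bR_0^{-1/2})\to\kappa^I_{n,N}$. Equation (16) and Lemma 5.1 complete the proof. ■

Without the invariance requirement, the choice $X=SH^{-1}S^T$ gives $M=I$, and the largest step-size in (4) gives $k_{1/2}\le6$. The exponential growth in (ii) is therefore caused entirely by invariance.

The upper bound in (iii) chooses the gain together with the ellipsoid, whereas [11] keeps the gain fixed. The next result shows that this freedom matters.

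*Proposition 5.3:* In the setting of Theorem 5.2(ii), fix $N\ge n\ge2$. The infimum of $\operatorname{cond}(X,SH^{-1}S^T)$ over all $X\succ0$ satisfying (5) with $K=K_0$ tends to infinity as $\varepsilon\to0$.

*Proof:* By controllability, the non-constant coefficients of $a_\varepsilon$ are an invertible affine function of the gain. Hence $K_0\to0$.

Suppose that the infimum stays below some $\kappa$ along a sequence $\varepsilon\to0$. By (16), the corresponding matrices $X$ can be scaled to lie between $W_N(A+bK_0,b)$ and $\kappa W_N(A+bK_0,b)$. A subsequence then converges to a matrix $X\succ0$ with $AXA^T\preceq X$. This makes the powers of $A$ bounded, which is impossible for a Jordan block of size $n\ge2$ with eigenvalue one. ■

*Remark 5.4:* Parts (i) and (ii) of Theorem 5.2 remain valid with polytopic state and input constraints that contain the origin in their interior, under any positive scaling of their rows, provided that $\|X\|$ is sufficiently small. The threshold does not depend on the shape of $X$.

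Indeed, the unconstrained trajectory in Lemma 5.1 is a fixed linear function of its endpoint, so it satisfies these constraints strictly when $\|X\|$ is small. For small $\eta$, so does the whole segment from $\mathbf u^0$ to $\mathbf u^\star$. The added multipliers then stay zero, and the added rows can only tighten (3) and (4). We do not claim (iii) in the presence of polytopic constraints.

*Remark 5.5:* The usual MPC stability argument also requires the terminal cost to decrease under the terminal gain. For contractive $X$, this holds after $P$ is replaced by $P+\vartheta X^{-1}$ with $\vartheta$ large. The replacement adds $\vartheta I$ to $M^{-1}$, so it preserves the bound in (iii).

Letting $\vartheta\to\infty$ even removes the ill-conditioning, at the price of changing the unconstrained control law. A lower bound under (4) must therefore restrict the terminal cost, as (ii) does. The lower bounds also do not cover solvers that project iteratively onto a general ellipsoid.

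## VI. Numerical Example

Consider the sampled double integrator
$$A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad b=\begin{bmatrix}1/2\\1\end{bmatrix},\qquad W_N=\begin{bmatrix}N(4N^2-1)/12&N^2/2\\N^2/2&N\end{bmatrix}.$$
Condition (6) reduces to $X_{12}\le0$, while the Gramian has the positive correlation coefficient $\varrho=\sqrt{3N^2/(4N^2-1)}$. Formula (11) gives
$$\kappa^I_{2,N}=\frac{1+\varrho}{1-\varrho},$$
which is attained by the diagonal part of $W_N$. This value is below $18$ for every $N\ge2$. For small state weights, choosing the gain together with the ellipsoid thus keeps the condition number below $18$, whereas keeping the LQR gain makes it arbitrarily large by Proposition 5.3.

Table I lists values of (11) for short chains. In the limit $N\to\infty$, the two sums become integrals over $[-1,0]$ and $[0,1]$.

| Horizon | $n=2$ | $n=3$ | $n=4$ | Growth, up to polynomial factors |
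|---|---|---|---|---|
| $N=n$ | $17.9$ | $488$ | $1.82\cdot10^4$ | $64^n$ |
| $N\to\infty$ | $13.9$ | $254$ | $5.87\cdot10^3$ | $(17+12\sqrt2)^n$ |

Table I: Smallest condition number of an invariant terminal ellipsoid for $n$ integrators.
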